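# TWO-STAGE BANDITS: ONLY THE MEAN OF THE HORIZON MATTERS

Claude

*Autonomous unpublished manuscript*

*A known and an unknown Bernoulli arm are to be used for a random number of pulls. The unknown arm is sampled sequentially in a first stage, whose successes are discounted by $\beta$, and one arm then receives all remaining pulls. Clayton and Witmer (1988) conjectured that, when the horizon has a regular distribution, little is lost by acting as though it equaled its mean $m$. We show that the loss is at most a constant times $\min\{\sqrt m,(1-\beta)^{-1}\}$, uniformly over all priors and all regular distributions, and that this order is attained. For $\beta<1$ the loss therefore stays bounded as $m\to\infty$, although the Bayes regret can be of order $m^{2/3}$. The bound extends to any two horizons that are unlikely to end early. We also find the order of the further loss caused by misjudging the mean.*

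*Key words and phrases.* Two-stage bandit, random horizon, certainty equivalence, optimal stopping, sequential clinical trials.

## 1. Introduction.

Suppose that two treatments, or arms, are available for $N$ patients, and that each use, or pull, ends in success or failure. Arm 1 has a known success rate $\lambda\in(0,1)$. The success rate $\theta$ of arm 2 has an arbitrary prior distribution $\pi$ on $[0,1]$, and given $\theta$ its outcomes $Y_1,Y_2,\ldots$ are independent. The pulls are made in two stages. The first is a sequential trial, of data-dependent length $K$, in which a success is worth $\beta\in[0,1]$. One arm is then adopted for good, and each later success is worth 1. This is the two-stage bandit of Clayton and Witmer (1988).

The model belongs to the approach to clinical trials begun by Anscombe (1963) and Colton (1963). A standing objection to that approach is that the optimal trial depends on $N$, which is seldom known. One may give $N$ a distribution $Q$, but the optimal strategy then depends on the whole of $Q$. Clayton and Witmer closed their paper with a conjecture that would remove this difficulty: if $Q$ is regular in the sense of Berry and Fristedt (1979), the strategy designed for the known horizon $m=E(N)$ should be nearly optimal.

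They report a result of this kind when $K$ is fixed in advance [Clayton and Witmer (1986)]. Nonsequential stages with a random horizon are also studied by Witmer (1986), and Stallard et al. (2017) obtain asymptotically optimal fixed sample sizes for known and geometric horizons. For sequential trials, Jobjörnsson and Christensen (2017) reduce Anscombe's model with a random horizon to a stopping problem and solve special cases. We know of no earlier bound on what the sequential rule designed for the mean horizon loses.

We prove the conjecture in a strong form. For fixed $\beta<1$, the rule designed for the mean loses a *bounded number of successes*, whatever the prior and however large the mean. Regularity can be replaced by a much weaker condition. If the mean itself is misjudged by a relative error $\zeta$, the loss is at most a constant times

$$
\min\{\sqrt m,(1-\beta)^{-1}\}+\zeta^2(1-\beta)^{1/3}m^{2/3},
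$$

and neither term can be improved.

A first-order perturbation argument does not reach this bound. The trial can last for about $m^{2/3}$ pulls, over which the weights given by two horizons with the same mean differ by a fraction of about $m^{-1/3}$. This suggests a loss of $m^{1/3}$. To do better we must show that, wherever two optimal rules disagree, the one that continues expects to stop soon. The main tool, Theorem 3.1, bounds the expected cost of an optimal trial in terms of the *square root* of its net value, for every prior.

## 2. Durable horizons.

Let $N$ be a positive integer, independent of $\theta$ and the data, with distribution $Q$ and finite mean $m$. Put $\alpha_n=P(N\ge n)$ and $\gamma_n=\sum_{i\ge n}\alpha_i$, so that $m-i\le\gamma_{i+1}\le m$. The distribution is *regular* if $\gamma_n\gamma_{n+2}\le\gamma_{n+1}^2$ for all $n$.

**THEOREM 2.1** [Clayton and Witmer (1988), Theorem 2.2]. *If $Q$ is regular, then, whatever $\beta$, $\lambda$ and $\pi$, some optimal strategy makes all of its first-stage pulls on arm 2.*

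Such a strategy is described by a stopping time $K\le\infty$ of the $Y_i$, after which the arm with the larger posterior mean is adopted. We call $K$ a *rule*. Throughout, "optimal" means optimal among rules. For regular $Q$ this is the same as optimal among all strategies.

Let $c=(1-\beta)\lambda$, so that a first-stage pull has mean utility $\lambda-c+\beta(\theta-\lambda)$. Except in the lower bounds we use only this last expression, and treat $\beta$ and $c$ as unrelated numbers in $[0,1]$. The shortfall of a first-stage pull is the convex function

$$
k(x)=\max\{\lambda,x\}-\{\lambda-c+\beta(x-\lambda)\}=c+(1-\beta)(x-\lambda)^++\beta(\lambda-x)^+ ,
$$

and $c\le k(x)\le c+|x-\lambda|\le2$. Write $E_n$ for expectation given $Y_1,\ldots,Y_n$, let $x_n=E_n\theta$, and put

$$
e_n=E_n\max\{\lambda,\theta\}-\max\{\lambda,x_n\}=\min\{E_n(\theta-\lambda)^+,E_n(\lambda-\theta)^+\}.
$$

Then $E_nk(\theta)=k(x_n)+e_n$. The quantities $\ell_n=e_n-E_ne_{n+1}$ are nonnegative, and $E_n\sum_{i\ge n}\ell_i\le e_n$.

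The expected utility of $K$ is

$$
u(K|Q)=E\Big[\sum_{0\le i<K}\alpha_{i+1}\{\lambda-c+\beta(x_i-\lambda)\}+\gamma_{K+1}\max\{\lambda,x_K\}\Big].
$$

Summing conditional increments gives its net value,

$$
J(K|Q)=u(K|Q)-u(0|Q)=E\sum_{i<K}d_i(Q),\qquad d_i(Q)=\gamma_{i+2}\ell_i-\alpha_{i+1}k(x_i).\tag{2.1}
$$

With $a(n)=\alpha_1+\cdots+\alpha_n$, its regret is

$$
\begin{aligned}
r(K|Q)&=mE\max\{\lambda,\theta\}-u(K|Q)\\
&=E[a(K)k(\theta)+\gamma_{K+1}e_K]=E[me_K+a(K)k(x_K)].
\end{aligned}\tag{2.2}
$$

Since $E\sum|d_i(Q)|<\infty$, optimal rules exist. If an optimal rule has not stopped before time $n$ and $\alpha_{n+1}>0$, then its continuation is optimal for the posterior and the *residual horizon*, which is $N-n$ given $N>n$. The *loss* of $K$ under $Q$ is $\max_Lu(L|Q)-u(K|Q)$.

A horizon that is very likely to end at once is poorly summarized by its mean (Example 5.1). It turns out that early termination is all that has to be controlled.

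**DEFINITION 2.1.** Let $\kappa\ge1$. A distribution with mean $m$ is *$\kappa$-durable* if $P(N\le i)\le\kappa i/m$ for all $i$.

Every regular distribution is 1-durable. Indeed, regularity gives $\gamma_{i+2}\le(1-1/m)\gamma_{i+1}$, and so $\alpha_{i+1}\ge\gamma_{i+1}/m\ge1-i/m$. Heavy tails are also allowed: if $Z>0$ has a bounded density and a finite mean, then the horizons $\lceil tZ\rceil$, $t\ge1$, are durable with a common $\kappa$.

Define

$$
B=\min\{\sqrt m,1/c\},\qquad S=c^{1/3}m^{2/3}.
$$

**THEOREM 2.2.** *Let $Q$ and $Q'$ be $\kappa$-durable, with means $m$ and $(1+\zeta)m$, where $-\frac12\le\zeta\le1$. For every prior, every rule that is optimal for $Q$ has loss at most*

$$
C(B+\zeta^2S)
$$

*under $Q'$. The constant $C$ depends only on $\lambda$ and $\kappa$.*

Let $Q_m$ be the distribution with mean $m$ on $\{\lfloor m\rfloor,\lceil m\rceil\}$. It is regular. For $K\le m$, $u(K|Q_m)$ is the known-horizon utility with $m$ substituted for $N$. By (2.1), nothing is gained under $Q_m$ by allowing $K>m$. The conjecture follows.

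**COROLLARY 2.1.** *In the two-stage bandit, let $Q$ be regular with mean $m$. For every prior, a rule that is optimal when $N$ is replaced by $m$ comes within $C\min\{\sqrt m,(1-\beta)^{-1}\}$ of the best strategy for $Q$, where $C$ depends only on $\lambda$.*

**THEOREM 2.3.** *Let $c=(1-\beta)\lambda$. There are positive constants $B_0$ and $C_0$, depending only on $\lambda$, with the following property. If $m$ is an integer, $B\ge B_0$ and $0\le\zeta\le1$, then for some two-point prior the unique optimal rule for $N=m$ has loss at least $C_0(B+\zeta^2S)$ under the geometric distribution with mean $(1+\zeta)m$.*

Theorem 2.2 is proved in Sections 3 and 4, and Theorem 2.3 in Section 5. The symbols $\lesssim$ and $\gtrsim$ denote inequality up to a positive factor that depends only on $\lambda$ and $\kappa$. When $mc^2\ge1$ we put $R=(m/c)^{1/3}$, and then

$$
S=cR^2=m/R,\qquad 1\le B=1/c\le R\le S.\tag{2.3}
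$$

**LEMMA 2.1.** *For every prior and every $Q$ with mean $m$,*

$$
Ee_n\lesssim(n+1)^{-1/2}\qquad\text{and}\qquad\min_Kr(K|Q)\lesssim B+S.
$$

**PROOF.** We have $e_n\le E_n|\theta-x_n|\le 1$, and $x_n$ has mean squared error at most $1/(4n)$ by comparison with the sample mean. This gives the first bound.

For the second, take $h\ge1$. Stop when $|\sum_{i\le n}(Y_i-\lambda)|\ge h$ or $n=\lceil h^2\rceil$, and choose an arm by the sign of the sum. Fix $\theta$ and let $z=|\theta-\lambda|$. Wald's identity gives $zE(K|\theta)\le h+1$, so $k(\theta)E(K|\theta)\lesssim ch^2+h$. Hoeffding's inequality and the associated exponential supermartingale bound the probability of a wrong choice by $\exp(-2z^2h^2)+\exp(-8zh)$. The regret is therefore $\lesssim ch^2+h+m/h$, and choosing the arm by its posterior mean can only reduce the Bayes regret. Take $h=\sqrt m$ if $mc^2\le1$, and $h=R$ otherwise. □

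## 3. Geometric horizons.

In this section $Q$ is geometric with mean $m\ge2$, and $mc^2\ge1$. Thus $\alpha_{i+1}=\rho^i$, where $\rho=1-1/m$.

**THEOREM 3.1.** *Let $W=\max_KJ(K|Q)$. For every prior there is an optimal rule $K$ such that*

$$
D^*:=E\sum_{i<K}\rho^ik(x_i)\lesssim R\big(1+\sqrt{cW}\big).\tag{3.1}
$$

This is a counterpart of quadratic growth at the free boundary of an obstacle problem [see Caffarelli (1998)]. Here, however, the posterior variance may change by an arbitrarily large factor in one step, and the bound must be uniform in the prior.

We make two reductions. First, it suffices to treat nondegenerate priors with finite support in $(0,1)$. Any prior is a weak limit of these. Along a subsequence, the decision of the corresponding rules after each finite history is eventually constant. Each history's contribution to $u$ and to $D^*$ is continuous in the moments of the prior, and times after $n$ contribute $O(m\rho^n)$. So the limiting rule is optimal and satisfies (3.1).

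Second, replacing $(\theta,\lambda,\beta)$ by $(1-\theta,1-\lambda,1-\beta)$ and interchanging successes and failures leaves $k(x_i)$, $\ell_i$ and $J$ unchanged. We may therefore assume that $x_0\le\lambda$.

A *state* is a pair of success and failure counts. At a given state, $E$ denotes posterior expectation, $x$ and $\psi$ are the mean and variance of $\theta$, and $e$ is the current value of $e_n$. Subscripts $+$ and $-$ refer to the states after a success and a failure, and a prime refers to the random next state. With $\Delta=x_+-x_-$,

$$
x_+-x=\frac{\psi}{x},\qquad x-x_-=\frac{\psi}{1-x},\qquad\Delta=\frac{\psi}{x(1-x)},\qquad E\psi'=(1-\Delta)\psi .
$$

Let $V$ be the optimal utility from a state, minus $m\lambda$. Then

$$
V=\max\{0,\;m(x-\lambda),\;-c+\beta(x-\lambda)+\rho EV'\},\tag{3.2}
$$

and $V=W$ at the initial state.

Once an optimal action is fixed at each state, let $F(\theta)$ be the expected utility from the current state given $\theta$, minus $m\lambda$. Then $EF=V$. The same plan for future observations is available at any other state, so the mean of $F$ there is at most the value there. Put

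$$
\Gamma=\operatorname{Cov}(\theta,F),\qquad q=\frac{\Gamma}{m\psi},\qquad\hat F(\theta)=V+mq(\theta-x).
$$

Thus $\hat F$ is the least-squares line of $F$.

The next lemma is an infinitesimal relative of Theorem 3 of Yu (2011), which orders Bernoulli bandits by the relative log-concavity of their priors. Related monotonicity results for sequential tests are due to Ekström and Vaicenavicius (2015) and Ekström and Wang (2021).

**LEMMA 3.1.** *Optimal actions can be chosen so that, at every state, $0\le q\le1$ and*

$$
E[(F-\hat F)\varphi]\ge0\quad\text{for every convex function }\varphi\text{ on }(0,1).\tag{3.3}
$$

**PROOF.** First require the trial to end by a fixed time, and argue by backward induction in that problem. At a stopping state $F$ is $0$ or $m(\theta-\lambda)$, and the claims are clear. At a continuation state,

$$
F(\theta)=-c+\beta(\theta-\lambda)+\rho\{\theta F_+(\theta)+(1-\theta)F_-(\theta)\}.
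$$

Let $\bar q=(V_+-V_-)/(m\Delta)$. Applying (3.3) at the state $+$ with $\varphi=(1-\theta)/\theta$ gives

$$
V_-\ge E_-F_+\ge\hat F_+(x_-)=V_+-mq_+\Delta .
$$

Together with the symmetric argument, this shows that

$$
q_-\le\bar q\le q_+.\tag{3.4}
$$

Conditioning on the next observation gives $\Gamma=\beta\psi+\rho\{E\Gamma'+\operatorname{Cov}(x',V')\}$. That is,

$$
q=(1-\rho)\beta+\rho\{(1-\Delta)(w_+q_++w_-q_-)+\Delta\bar q\},\tag{3.5}
$$

where $w_+=x\psi_+/E\psi'$ and $w_-=1-w_+$. Hence $0\le q\le1$.

To prove (3.3), we may subtract a linear function from $\varphi$ so that $E\varphi=E\theta\varphi=0$. By the induction hypothesis,

$$
E[(F-\hat F)\varphi]=E[F\varphi]\ge\rho E[\{\theta\hat F_++(1-\theta)\hat F_-\}\varphi]=\rho m(q_+-q_-)E[\theta^2\varphi].
$$

If $\varphi\ge0$, the last expectation is nonnegative. Otherwise $\{\varphi<0\}$ is an interval, with endpoints $t_1$ and $t_2$, and $E[\theta^2\varphi]=E[(\theta-t_1)(\theta-t_2)\varphi]\ge0$. This completes the induction.

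Now let the deadline tend to infinity along a subsequence on which the action at each state is eventually constant. Because of the discounting, $F$ and $V$ converge at every state, and the limiting actions are optimal. □

Fix these actions, and define $D^*$ at each state as in (3.1). Relations (3.4) and (3.5) continue to hold at continuation states. At such states we also have

$$
m\psi(q_+-q_-)\ge k(x),\qquad m\Delta\bar q\ge k(x),\qquad m\psi\ge c,\qquad me\ge c,\tag{3.6}
$$

and

$$
(\lambda-x)^+V\le\Gamma\le x(V_+-V).\tag{3.7}
$$

To prove (3.6), note from (3.2) that $\rho(EV'-V)=V/m+c-\beta(x-\lambda)\ge k(x)$. Apply (3.3) at the states $+$ and $-$, with $\varphi=1/\theta$ and $\varphi=1/(1-\theta)$ respectively. This gives $V\ge EF_\pm\ge\hat F_\pm(x)$, or

$$
x(V_+-V)\le m\psi q_+,\qquad(1-x)(V_--V)\le-m\psi q_-.
$$

Adding these proves the first inequality in (3.6), and hence the third. They also show that $V_-\le V$. Therefore $V_+\ge EV'\ge V_-+k(x)$, which is the second. The fourth holds because, by (2.1), continuing has net value at most $me-c$.

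For (3.7), take $\varphi=(\lambda-\theta)^+$ in (3.3). We have $F\le0$ on $\{\theta\le\lambda\}$, and $\operatorname{Cov}(\theta,\varphi)\ge-\psi$ because $\theta+\varphi$ is nondecreasing. Therefore

$$
0\ge E[F\varphi]\ge VE\varphi-\Gamma\ge(\lambda-x)^+V-\Gamma .
$$

The other inequality is $V_+\ge E_+F=V+\Gamma/x$.

**LEMMA 3.2.** *At every state, $D^*\lesssim R(1+\Gamma)$.*

**PROOF.** Let $h(q)=2q-q^{3/2}$. On $(0,1]$ we have $q\le h(q)\le2q$ and $h''(q)=-\frac34q^{-1/2}$. Put

$$
\Psi=m\psi h(q),\qquad\Phi=R\Psi+(m\psi/c)^{1/3}+(me/c)^{1/3}.
$$

Then $0\le\Phi\le2R(\Gamma+1)$. It suffices to show that

$$
\Phi-\rho E\Phi'\gtrsim k(x)\tag{3.8}
$$

at continuation states, since summing (3.8) up to the stopping time gives $D^*\lesssim\Phi$.

By (3.5), concavity and the formula for $h''$,

$$
\Psi-\rho E\Psi'\ge\rho m\psi\Big\{\Delta\bar q+\frac38(1-\Delta)w_+w_-\frac{(q_+-q_-)^2}{\sqrt{q_+}}\Big\}.\tag{3.9}
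$$

Both $\psi$ and $e$ are supermartingales. So each of the three terms of $\Phi$ contributes a nonnegative amount to the left side of (3.8).

Suppose first that $\lambda/2\le x\le(1+\lambda)/2$ and that $\psi_+,\psi_-\ge\psi/2$. Then $(1-\Delta)w_+w_-\ge x(1-x)/4\gtrsim1$. Let $y=k(x)/(m\psi)$. By (3.6), $q_+-q_-\ge y$ and $\bar q\gtrsim y$. Since $q_+\le\bar q+(q_+-q_-)$, and $t^2/\sqrt{\bar q+t}$ increases with $t$,

$$
\frac{(q_+-q_-)^2}{\sqrt{q_+}}\ge\frac{y^2}{\sqrt{\bar q+y}}\gtrsim\frac{y^2}{\sqrt{\bar q}} .
$$

Put $X=\psi\sqrt{\bar q}$. Using $\Delta\ge\psi$ in (3.9), we obtain

$$
\Psi-\rho E\Psi'\gtrsim m\Big\{X^2+\frac{(k(x)/m)^2}{X}\Big\}\ge m\Big(\frac{k(x)}m\Big)^{4/3}\ge\frac{k(x)}R ,
$$

which gives (3.8).

In every other case, one of $\xi=\psi$ and $\xi=e$ satisfies $P\{\xi'\le(1-b)\xi\}\ge b$, for some $b>0$ that depends only on $\lambda$. If $x$ lies in the stated interval, this holds for $\psi$. If $x<\lambda/2$, a failure has probability at least $\frac12$, and

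$$
e_-\le\frac{E[(\theta-\lambda)^+(1-\theta)]}{1-x}\le\frac{1-\lambda}{1-\lambda/2}\,e .
$$

The case $x>(1+\lambda)/2$ is symmetric. Now $t^{1/3}\le1+(t-1)/3$, with a gap bounded away from zero on $[0,1-b]$. Since $E\xi'\le\xi$, the expected decrease of $(m\xi/c)^{1/3}$ is $\gtrsim(m\xi/c)^{1/3}$, and this is at least 1 by (3.6). As $k(x)\le2$, (3.8) follows. □

It remains to pass from $\Gamma$ to $\sqrt{cV}$. The idea is that, wherever $\Gamma$ is much the larger, $V$ fluctuates enough to make $\sqrt V$ decrease in expectation.

**PROOF OF THEOREM 3.1.** At a continuation state put $s=\sqrt V$, $\tilde s=\sqrt{\rho V'}$ and $\nu=E(\tilde s-s)^2$. Let $\mathcal N$ be the set of continuation states at which $V\le S$ and $\nu\ge2k(x)$.

We claim that $D^*\lesssim R(1+\sqrt{cV})$ outside $\mathcal N$. At stopping states $D^*=0$. If $V>S$, then (2.2) and Lemma 2.1 give $D^*\lesssim S\le R\sqrt{cV}$. There remain the continuation states with $V\le S$ and $\nu<2k(x)\le4$. By (3.7),

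$$
\rho\Gamma\le x(\rho V_+-V)+V/m\le2s\sqrt\nu+\nu+1 ,
$$

where we used $\tilde s^2-s^2=2s(\tilde s-s)+(\tilde s-s)^2$ on the success branch. Also $(x-\lambda)^+\le V/m\le1/R\le c$, so $k(x)\le2c+(\lambda-x)^+$. By (3.7) again, $V\nu\le4cV+2\Gamma$. Hence

$$
\Gamma\lesssim1+\sqrt{cV}+\sqrt\Gamma ,
$$

and so $\Gamma\lesssim1+\sqrt{cV}$. Lemma 3.2 now proves the claim.

Choose a constant $C\ge2$ such that $G=CR(1+\sqrt{cV})$ satisfies $D^*\le G$ outside $\mathcal N$. On $\mathcal N$, (3.2) gives $E\tilde s^2-s^2=c+\beta(\lambda-x)\le k(x)$. Thus

$$
2s(s-E\tilde s)=\nu-(E\tilde s^2-s^2)\ge k(x).
$$

Since $s\le R\sqrt c$ and $\rho E\sqrt{V'}\le E\tilde s$, it follows that

$$
G-\rho EG'\ge k(x)=D^*-\rho E(D^*)'\qquad\text{on }\mathcal N.
$$

The supremum of $(D^*-G)^+$ over all states is finite, and we have shown that it is at most $\rho$ times itself. It is therefore zero. At the initial state this is (3.1). □

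## 4. Comparing two horizons.

Until the proof of Theorem 2.2, assume that $mc^2\ge1$ and $m\ge64\kappa$. Let $n_1=\lfloor m/(32\kappa)\rfloor$. For $0\le s\le n_1$, call a distribution *$s$-admissible* if its mean lies in $[m/2,2m]$ and

$$
P(N\le i)\le4\kappa(s+i)/m\qquad\text{for all }i.
$$

Such a distribution has $\alpha_{i+1}\ge\frac34$ for $i\le n_1$. The offset $s$ accommodates residual horizons.

**LEMMA 4.1.** *Let $K$ be optimal for some admissible distribution. Put*

$$
L=\min\{K,n_1\},\qquad H=mE\sum_{i<L}\ell_i,\qquad D=E\sum_{i<L}k(x_i).
$$

*Then $EL^2\lesssim R^4$. Moreover, for every $s$-admissible $Q$, with mean $\mu$,*

$$
E\sum_{n\le i<K}|d_i(Q)|\lesssim\frac{m^3}{cn^3}\qquad(2\le n\le n_1),\tag{4.1}
$$

*and*

$$
\Big|J(K|Q)-\Big(\frac\mu mH-D\Big)\Big|\lesssim\frac{s+R^2}{m}(H+D)+\frac1c .\tag{4.2}
$$

**PROOF.** On $\{L>j\}$, the continuation of $K$ is optimal for a residual horizon whose mean is at most $3m$ and whose first $n_1-j$ discount factors are at least $\frac34$. By (2.2) and Lemma 2.1,

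$$
E_j[k(\theta)(L-j)]\lesssim S,\qquad\text{and hence}\qquad E_j(L-j)\lesssim R^2,\qquad\text{on }\{L>j\}.\tag{4.3}
$$

Thus $EL^2\le2E\sum_{j<L}(L-j)\lesssim R^4$. Taking $j=\lfloor n/2\rfloor$ in (4.3) gives

$$
nE[k(\theta);K>n]\lesssim S\,P(L>j)\lesssim\frac{SR^4}{n^2}=\frac{m^2}{cn^2}.
$$

The left side of (4.1) is at most $2mE[e_n+k(\theta);K>n]$, and $e_n\le E_nk(\theta)$. This proves (4.1).

By (4.1), the terms of $J(K|Q)$ with $i\ge n_1$ contribute $\lesssim1/c$ in absolute value. For the others, $|\gamma_{i+2}-\mu|\le i+1$ and $|\alpha_{i+1}-1|\le4\kappa(s+i)/m$. So (4.2) will follow from

$$
E\sum_{i<L}(i+1)k(x_i)\lesssim R^2D,\qquad mE\sum_{i<L}(i+1)\ell_i\lesssim R^2(H+D).\tag{4.4}
$$

The first expectation equals $E\sum_{j<L}E_j\sum_{j\le i<L}k(x_i)$. By (4.3) it is $\lesssim S\,EL\le R^2D$.

The second expression equals $E\sum_{j<L}H_j$, where $H_j=mE_j\sum_{j\le i<L}\ell_i$. The $H_j$ form a nonnegative supermartingale, with $H_0=H$ and $H_j\le me_j$. Let $\tau$ be the first $j$ with $H_j\ge S$. The terms before $\tau$ contribute at most $S\,EL\le R^2D$, and $P(\tau<\infty)\le H/S$.

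Divide the times from $\tau$ onward into blocks of length $\lceil R^2\rceil$. By Lemma 2.1, applied to the posterior at the start of a block, each block contributes $\lesssim mR$ in conditional expectation. By (4.3), the conditional expected number of blocks that start before $L$ is $\lesssim1$. These terms therefore contribute $\lesssim(H/S)mR=R^2H$. This proves (4.4). □

The next lemma treats a state at which two horizons may call for different actions.

**LEMMA 4.2.** *There is an $\varepsilon_0>0$, depending only on $\lambda$ and $\kappa$, with the following property. Let $Q$ and $Q'$ be $s$-admissible, with means $\mu$ and $\mu'$, and suppose that*

$$
\varepsilon:=\frac{R^2+s+|\mu-m|+|\mu'-m|}{m}\le\varepsilon_0 .
$$

*If stopping at once is optimal for $Q'$, and $K$ is optimal for $Q$, then*

$$
J(K|Q)-J(K|Q')\lesssim\varepsilon^2S .
$$

**PROOF.** Since $\varepsilon\ge R^2/m$, (2.3) gives $1/c\le\varepsilon R\le\varepsilon^2S$. Let $Q^\circ$ be geometric with mean $(1+\Lambda\varepsilon)m$, where the constant $\Lambda\ge1$ is chosen below and $\varepsilon_0\le1/\Lambda$. This distribution is 0-admissible. Let $W$ be the optimal net value under $Q^\circ$.

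Define $H$ and $D$ from $K$ as in Lemma 4.1. Since $J(K|Q)\ge0$, (4.2) gives $D\lesssim H+1/c$ when $\varepsilon_0$ is small. Applying (4.2) to both $Q^\circ$ and $Q$, we get

$$
W\ge J(K|Q^\circ)-J(K|Q)\ge(\Lambda-C)\varepsilon H-C/c ,
$$

where $C$ does not depend on $\Lambda$. Take $\Lambda=C+1$. Then $\varepsilon(H+D)\lesssim W+1/c$, and (4.2) applied to $Q$ and $Q'$ gives

$$
J(K|Q)-J(K|Q')\lesssim\varepsilon(H+D)+1/c\lesssim W+1/c.\tag{4.5}
$$

To bound $W$, let $K^\circ$ be the optimal rule for $Q^\circ$ supplied by Theorem 3.1, and define $H^\circ$ and $D^\circ$ from it. The discount factors up to time $n_1$ are at least $\frac34$. So $D^\circ\lesssim D^*$ and, by (2.1), $H^\circ\lesssim W+D^*$. Theorem 3.1 therefore gives

$$
H^\circ+D^\circ\lesssim W+R+\sqrt{SW}.
$$

Since $J(K^\circ|Q')\le0$, (4.2) yields

$$
W\le J(K^\circ|Q^\circ)-J(K^\circ|Q')\lesssim\varepsilon\big(W+R+\sqrt{SW}\big)+1/c .
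$$

For small $\varepsilon_0$ this implies $W\lesssim\varepsilon^2S$, and (4.5) completes the proof. □

**PROOF OF THEOREM 2.2.** Let $K$ be optimal for $Q$ and $K'$ for $Q'$. Let $\eta>0$ be a small constant depending on $\lambda$ and $\kappa$.

Suppose first that $mc^2<\eta^{-3}$ or $|\zeta|>\eta$. In either case $B+S\lesssim B+\zeta^2S$. Durability gives $a(n)\ge\frac12\min\{n,m/(2\kappa)\}$ for $Q$, while the corresponding quantity for $Q'$ is at most $\min\{n,2m\}$. By (2.2) and Lemma 2.1, the loss is at most

$$
r(K|Q')\lesssim r(K|Q)\lesssim B+S .
$$

Now suppose that $R^2/m=(mc^2)^{-1/3}\le\eta$ and $|\zeta|\le\eta$. For small $\eta$ the standing assumptions of this section hold, and $Q$ and $Q'$ are 0-admissible. The loss of $K$ under $Q'$ and the loss of $K'$ under $Q$ are nonnegative, and by (2.1) their sum is

$$
E\sum_{K'\le i<K}\{d_i(Q)-d_i(Q')\}+E\sum_{K\le i<K'}\{d_i(Q')-d_i(Q)\}.
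$$

We bound the first expectation. The second is treated in the same way.

Let $n_2=\lfloor\eta m\rfloor$, so that $2\le n_2\le n_1$. By (4.1), the event $\{K'>n_2\}$ contributes $\lesssim1/c$.

Consider a history on which $K'=n<K$, with $n\le n_2$. Both horizons exceed $n$ with probability at least $1-2\kappa n/m\ge\frac12$. The two residual horizons are therefore $n$-admissible, and their means differ from $m$ by $\lesssim n+|\zeta|m$. Stopping at once is optimal for the residual of $Q'$, and $K-n$ is optimal for the residual of $Q$. For small $\eta$, Lemma 4.2 applies with

$$
\varepsilon\lesssim(R^2+n)/m+|\zeta|.
$$

Let $J_1\ge0$ and $J_2\le0$ be the net values of $K-n$ under the residuals of $Q$ and $Q'$. The conditional contribution of this history is

$$
\alpha_{n+1}J_1-\alpha'_{n+1}J_2\le J_1-J_2\lesssim\varepsilon^2S ,
$$

where $\alpha'$ refers to $Q'$. Since $E(\min\{K',n_1\})^2\lesssim R^4$, averaging over these histories gives a contribution

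$$
\lesssim S\Big(\frac{R^4}{m^2}+\zeta^2\Big)=\frac1c+\zeta^2S=B+\zeta^2S.\qquad\square
$$

## 5. Lower bounds.

We return to $c=(1-\beta)\lambda$. The prior will be placed at the edge of the stopping region for the known horizon.

**PROOF OF THEOREM 2.3.** Let $\delta>0$ solve $m\delta^3=500(c+\delta)$, and put $\bar c=c+\delta$. Then

$$
m\delta^2\ge500,\qquad\delta\le\max\{c,\sqrt{1000/m}\},\qquad1/\bar c\gtrsim B,\qquad\bar c/\delta^2=m\delta/500\gtrsim S.\tag{5.1}
$$

In particular, $\delta$ and $\bar c$ are as small as we please when $B_0$ is large.

Give probability $p$ to $\theta=\lambda+\delta$ and $1-p$ to $\theta=\lambda-\delta$. Let $p_i$ be the posterior probability of $\lambda+\delta$. It is a martingale, and $|p_{i+1}-p_i|\le b\delta p_i$ with $b=4/\min\{\lambda,1-\lambda\}$. When $p_i\le\frac14$, we have $x_i<\lambda$ and $k(x_i)\ge c+\beta\delta/2\ge\lambda\bar c/2$.

Call utility minus $\lambda E(N)$ the *excess*. Let $V_j(p)$ be the optimal excess when $N=j$. It is nonnegative and convex in $p$, and it vanishes at $p=0$. By (2.1) it is nondecreasing in $j$.

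*Step 1: the boundary.* Suppose that $j\ge m/2$ and $p\ge\frac1{16}$. Take $\lceil4/\delta^2\rceil$ observations and compare their mean with $\lambda$. Each error probability is at most $\exp(-8)$, so

$$
V_j(p)\ge-5\bar c/\delta^2+m\delta/80>0.\tag{5.2}
$$

On the other hand, when $N=m$ and $p\le\frac14$, any rule with $K\ge1$ has net value at most $m\delta p-\lambda\bar c/2$. The zero set of $V_m$ is therefore an interval $[0,p^*]$ with $0<p^*<\frac1{16}$.

For $p\in(p^*,2p^*]$ it is optimal to continue, so

$$
EV_m(p_1)-V_m(p)\ge EV_{m-1}(p_1)-V_m(p)=k(x_0)\gtrsim\bar c .
$$

Here $|p_1-p|\le w:=2b\delta p^*$. By convexity, the right derivative of $V_m$ increases by $\gtrsim\bar c/w$ between $p-w$ and $p+w$. Let $8b\delta\le\eta\le1$, and add these increases over adjacent intervals in $[p^*,(1+\eta/2)p^*]$. It follows that every subgradient $g$ of $V_m$ at $(1+\eta)p^*$ satisfies

$$
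p^*g\gtrsim\eta\bar c/\delta^2.\tag{5.3}
$$

*Step 2: the gain under a geometric horizon.* Let $p=(1+\eta)p^*\le\frac18$, and let $K\le m$ be optimal for $N=m$ under this prior. Let $\tau$ be the first $i$ with $p_i\ge\frac16$, and put $\omega=P(\tau\le K)$. Let $Q'$ be geometric with mean $m'=(1+\zeta)m$, and let $\rho=1-1/m'$. By (2.1),

$$
\begin{aligned}
J(K|Q')-J(K|Q_m)&\ge E\sum_{i<K}\{\zeta m\ell_i+(1-\rho^i)k(x_i)\}\\
&\ge E\sum_{i<K}(\zeta+1-\rho^i)k(x_i).
\end{aligned}
$$

The second inequality uses $J(K|Q_m)\ge0$.

Let $t=\lfloor1/(1152b^2\delta^2)\rfloor$. For small $\delta$ we have $2\le t\le m/2$ and $p_\tau\le\frac15$. Given $\tau\le K$, Kolmogorov's inequality shows that $p_i$ stays in $[\frac18,\frac14]$ for the next $t$ steps with probability at least $\frac12$. On that event $p_i\le\frac14$ for all $i<t$, and (5.2) forces $K\ge t$. Hence

$$
J(K|Q')\gtrsim\omega\bar c\,(\zeta t+t^2/m)\gtrsim m\delta\omega\,(\zeta+\delta/\bar c).\tag{5.4}
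$$

*Step 3: moving the prior back to the boundary.* Keep the strategy of Step 2 fixed, including its final choices of arm. For either horizon, let $f_1$ and $f_0$ be its expected excess given $\theta=\lambda+\delta$ and $\theta=\lambda-\delta$. As a function of the prior, its excess is linear with slope $f_1-f_0$.

No pull has mean excess above $\delta$, and arm 1 is adopted when $K<\tau$. Thus

$$
pf_1\le\delta E\min\{K,\tau\}+2m\delta\omega,\qquad0\le V_m(p)\le-\tfrac12\lambda\bar c\,E\min\{K,\tau\}+m\delta\omega .
$$

Since $\delta\le\bar c$, these give $pf_1\lesssim m\delta\omega$. Under both horizons the excess at $p$ is nonnegative, so $(1-p)(f_1-f_0)\le f_1$. Therefore, under both,

$$
p^*(f_1-f_0)\lesssim m\delta\omega.\tag{5.5}
$$

For $N=m$ the slope is a subgradient of $V_m$, so (5.3) and (5.5) give $m\delta\omega\gtrsim\eta\bar c/\delta^2$.

None of these constants depends on $\eta$. Choose $\eta=\eta_0(\zeta+\delta/\bar c)$, where $\eta_0$ is a small constant. Then $8b\delta\le\eta\le1$ when $B_0$ is large. By (5.5), replacing the prior $p$ by $p^*$ lowers the excess under $Q'$ by $\lesssim\eta m\delta\omega$. For small $\eta_0$, this is at most half of the lower bound in (5.4). The optimal excess under $Q'$ at $p^*$ is consequently

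$$
\gtrsim\eta m\delta\omega\gtrsim\frac{\eta^2\bar c}{\delta^2}\gtrsim\frac{\zeta^2\bar c}{\delta^2}+\frac1{\bar c}\gtrsim\zeta^2S+B .
$$

By continuity, the same bound holds at priors slightly below $p^*$. At those priors $K=0$, whose excess is zero, is the unique optimal rule for $N=m$. Indeed, any strategy that takes an observation has negative excess at $p=0$ and nonpositive excess at $p^*$. □

The same construction shows that some condition on the horizon is needed.

**EXAMPLE 5.1.** Fix $\beta<1$, and let $m$ be a large integer. Step 1 requires only that $\delta$ be small. Take $\eta=1$ in (5.3). Since $V_m$ is convex and $0\le V_m\le m\delta$, we have $g\le2m\delta$, and so $m\delta p^*\gtrsim S$. At the prior $p^*$, the rule $K=0$ is optimal for $N=m$, and its regret under any horizon with mean $m$ is $me_0=m\delta p^*$. In view of Lemma 2.1, the Bayes regret for $N=m$ is of order $m^{2/3}$.

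Now let $N=1+m^2(m-1)$ with probability $m^{-2}$, and $N=1$ otherwise. The mean is again $m$. The rule $K=m^2$ has $a(K)\le2$, so its regret is bounded, by (2.2) and Lemma 2.1. Planning for the mean therefore loses an amount of order $m^{2/3}$.

## 6. Discussion.

In a clinical trial, Theorem 2.2 says that very little need be assessed about the future patient population. One should judge that it is unlikely to be cut short early, and one should estimate its mean. An estimate with relative error of order $(mc^2)^{-1/3}$ is, up to a constant factor in the bound, as good as the exact value. The trial can then be computed under whichever durable distribution is most convenient. A known horizon permits backward induction, and a geometric horizon gives a stationary rule.

The cases $\beta<1$ and $\beta=1$ behave differently. For the ordinary one-armed bandit, $\beta=1$, the worst-case loss from planning for the mean has order $\sqrt m$, which is also the order of the worst-case Bayes regret. Any fixed discounting of the first stage makes the loss bounded. Because $\beta$ and $c$ were unrelated in Sections 3 and 4, the same is true with an additive cost per observation, as in Petkau (1978).

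We have not assumed that the optimal first stage has bounded length, and in general it does not. Let $\lambda=\frac12$, let $\theta$ equal $\frac14$ or $\frac34$ with equal probabilities, and let the horizon be geometric with a large mean. Continuing is strictly optimal both initially and after one success, so the trial never stops along an alternating sequence of outcomes. The truncation result in Theorem 3.1 of Clayton and Witmer (1988) thus requires a condition on the prior.

Our constants have not been optimized, and they depend on $\lambda$. Lemma 3.1 uses the linearity of the Bernoulli likelihood and the presence of a single unknown parameter. We do not know whether the loss remains bounded when both arms are unknown and are allocated adaptively in the first stage.
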